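# Can Robust Forecasts Be Dominated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen, Moon, and Schorfheide (2020) propose forecasting under partial identification by averaging estimated bounds over a posterior or bootstrap distribution ("bagging") instead of plugging in an estimate. We ask whether either forecast can be uniformly improved in their Gaussian limit experiment. For binary forecasts neither can, in any dimension, under weak conditions on the bounds. The same is true of bagged multinomial forecasts with piecewise linear bounds. Probability forecasts behave differently. When the bound is locally the support function of a generic smooth convex body, we find a curvature index such that bagging is admissible if the index is below one and strictly dominated if it is above one. When the bound is the largest of independently estimated quantities, bagging is admissible in every dimension.

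JEL CLASSIFICATION: C11, C44, C53

KEY WORDS: Admissibility, Bagging, Directional Differentiability, Forecasting, Partial Identification, Stein Effect.

## 1 Introduction

This paper studies the admissibility of forecasts based on estimated bounds. In the framework of Christensen, Moon, and Schorfheide (2020), henceforth CMS, a $k$-dimensional reduced-form parameter determines bounds on the probability of a future outcome. The bounds are typically only directionally differentiable. Plugging in an efficient estimator and averaging over a posterior therefore give different forecasts, even asymptotically. CMS favor the second, which is asymptotically the same as bagging, because it is the Bayes rule for a flat prior in the limit experiment.

Is there a third forecast that is never worse and sometimes better? Being Bayes for a flat prior does not rule this out. Already for $k=2$, integrated risk is typically infinite for every rule (Remark 2.1). For $k\ge3$ the flat-prior estimator of the parameter itself is inadmissible (Stein, 1956), and a binary panel with $T$ periods has $k=2^T-1$. We give three sets of results.

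First, binary forecasts have no Stein effect. The plug-in forecast is admissible whenever the set of ties has measure zero. The bagged forecast is admissible under a condition that excludes cusps. Neither result restricts the dimension, so the case for bagging must rest on how parameter values are weighted.

Second, the bagged multinomial forecast is admissible for any number of outcomes and any dimension when the bounds are locally piecewise linear, as they are for linear programs.

Third, probability forecasts do have a Stein effect, and we find its threshold for generic smooth convex bounds. Such a bound is locally the support function of a convex body. At each boundary point whose outer normal points directly away from the origin, add up the principal radii of curvature that are smaller than the distance to the origin. Bagging is strictly dominated if this sum exceeds the distance at some such point. It is admissible if the sum falls short at all of them. We also show that bagging the largest of $k$ independent estimates is admissible for every $k$.

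Our work connects to several literatures. The efficiency theory of CMS builds on Hirano and Porter (2009) and is extended in Christensen, Moon, and Schorfheide (2023). Hirano and Wright (2017) study the local asymptotic risk of bagging (Breiman, 1996). Montiel Olea, Qiu, and Stoye (2023) show that all treatment rules can be admissible when the set-identified parameter remains an argument of the risk function, whereas here it is maximized out. Montiel Olea, Qiu, and Stoye (2026) develop a local minimax theory.

On admissibility, Nomakuchi and Sakata (1987) treat one-sided tests of a bivariate normal mean. Montiel Olea, Plagborg-Møller, and Wolf (2026) prove admissibility of a Gaussian policy rule in dimension at most four. Blumenthal and Cohen (1968) study estimation of the larger of two location parameters. Brown (1971) characterizes admissibility for the whole mean vector, and Brown (1979) proposes a heuristic based on differential inequalities, applying it to the largest mean among other problems. We use Brown's viewpoint, the method of Blyth (1951), and the complex-analytic argument behind Hardy's (1933) uncertainty principle. We know of no earlier rigorous criterion for bagged support functions, nor of dimension-free results for binary rules at the present generality.

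Section 2 sets up the problem. Sections 3, 4, and 5 treat binary, multinomial, and probability forecasts. Section 6 concludes. Proofs are in Appendices A and B.

## 2 Setup, Examples, and Objectives

### 2.1 Setup

All results concern the limit experiment at a fixed reduced-form parameter $P_0$. After standardizing by the information matrix, the forecaster observes $Z\sim N(h,I_k)$ with $h\in\mathbb R^k$ unknown. For $Z^*\sim N(0,I_k)$ write
$$H_s\varphi(z)=\mathbb E\,\varphi(z+\sqrt s\,Z^*),\qquad H=H_1 .$$
Thus $H\varphi(h)$ is the sampling mean of $\varphi(Z)$, and $H\varphi(z)$ is the flat-prior posterior mean of $\varphi(h)$.

**Discrete forecasts.** Let $0,\dots,M$ be the outcomes that tie as robust forecasts at $P_0$. Let $-f_m$ be the directional derivative of the maximum risk, or regret, from forecasting $m$. We take each $f_m$ to be continuous and positively homogeneous of degree one. A rule forecasts $m$ with probability $d_m(Z)$. By Appendix C of CMS, the limiting excess maximum risk or regret of a convergent sequence of forecasts, when finite, has the form
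$$\mathcal L(d,h)=\max_m f_m(h)-\sum_m f_m(h)\,Hd_m(h).\tag{1}$$
The *plug-in forecast* maximizes $f_m(Z)$. The *bagged forecast* maximizes $Hf_m(Z)$.

**Probability forecasts.** Let $p_L(P)$ and $p_U(P)$ be the bounds on the probability that a binary outcome equals one, and suppose $p_U(P_0)<1/2$. Under quadratic loss, a forecast $d<1/2$ has excess maximum risk $(d-p_U(P))^2$ for $P$ near $P_0$. The Bayesian robust forecast is then asymptotically the posterior mean of $p_U$. With $g$ the directional derivative of $p_U$, the limit problem has risk
$$\mathcal L(d,h)=\mathbb E_h\big(d(Z)-g(h)\big)^2,\tag{2}$$
and the *bagged forecast* is $G=Hg$. The case $p_L(P_0)>1/2$ is symmetric. Replacing $g$ by $-g$ does not affect admissibility.

### 2.2 Examples

**Example 1: Linear programs.** Suppose a bound is the largest or smallest of finitely many linear programs, each feasible and bounded near $P_0$, with $P$ on the right-hand side of the constraints. Its directional derivative is piecewise linear. The panel computations in CMS are of this type when the homogeneous parameter ranges over a grid. □

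**Example 2: Intersection bounds.** Suppose $p_L(P)=\max_i(P_i-b_i)$, with the $P_i$ estimated from independent studies. If $k$ of the bounds bind at $P_0$, then $g(h)=\max_{i\le k}\sigma_ih_i$ with $\sigma_i>0$. □

**Example 3: Imprecisely observed predictors.** Suppose the outcome equals one with probability $\Phi(\alpha+v'P)$, where $\alpha<0$ is known and the predictor $v$ is only known to lie in a compact convex set. If the predictors are weak, so that $P_0=0$, then $g(h)=\max_{v\in K}v'h$ for a linear image $K$ of that set. □

### 2.3 Objectives

A rule is *admissible* if no other rule has weakly smaller risk at every $h$ and smaller risk at some $h$. It is *strictly dominated* if another rule has smaller risk at every $h$. We ask which of these holds for the forecasts above.

**Remark 2.1.** Let $M=1$ and $f=f_1-f_0$. Suppose that, for some unit vector $v$ and some $c>0$,
$$f\text{ is Lipschitz and } f(h+tv)\ge f(h)+ct\quad\text{for all } h \text{ and all } t\ge0.\tag{3}$$
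Every line parallel to $v$ contains a zero $h_0$ of $f$. For $t\in[1,2]$, the Neyman–Pearson lemma gives $\mathcal L(d,h_0+tv)+\mathcal L(d,h_0-tv)\ge2c\,\Phi(-2)$. Hence $\int\mathcal L(d,h)\,dh=\infty$ for every rule when $k\ge2$, and admissibility cannot be deduced from minimizing this integral. □

## 3 Binary Forecasts

Let $M=1$ and $f=f_1-f_0\not\equiv0$. The two forecasts are $\mathbb I[f(Z)\ge0]$ and $\mathbb I[Hf(Z)\ge0]$.

**Assumption 3.1 (no cusps).** There is $\epsilon_0>0$ such that, for every $h$ and every $\delta\in(0,1]$, the ball $B(h,\delta)$ contains a ball of radius $\epsilon_0\delta$ on which $|f|\ge\epsilon_0|f(h)|$.

**Proposition 3.2.** *Assumption 3.1 holds if $f$ is piecewise linear, convex, or concave, or if $f$ satisfies (3).*

**Theorem 3.3.** *Let $k\ge1$ be arbitrary.*

*(i) If $f\ne0$ almost everywhere, the plug-in forecast is admissible.*

*(ii) Under Assumption 3.1, the bagged forecast is admissible.*

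*In each case, a rule whose risk is nowhere larger equals the forecast almost everywhere.*

When both conditions hold, the two risk functions therefore cross unless the forecasts coincide. The proof of (i) uses only the sign of $f$. It shows that, for every Borel set $A\subset\mathbb R^k$, the test $\mathbb I[Z\in A]$ is admissible for $h\notin A$ against $h\in A$.

## 4 Multinomial Forecasts

With three or more outcomes, a gain on one comparison can offset a loss on another, and the sign argument behind Theorem 3.3 fails. In the setting of Example 1 we can instead construct diffuse proper priors under which the bagged forecast is Bayes up to an exponentially small error.

**Theorem 4.1.** *If $f_0,\dots,f_M$ are piecewise linear, with finitely many pieces, then the bagged forecast is admissible for all $k$ and $M$ and any tie-breaking rule.*

## 5 Probability Forecasts

### 5.1 Intersection Bounds

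**Theorem 5.1.** *If $g(h)=\max_{i\le k}\sigma_ih_i$ with all $\sigma_i>0$, then $G$ is admissible under (2) for every $k$.*

### 5.2 Curved Bounds

Let $k\ge2$ and $g(h)=\max_{v\in K}v'h$ for a convex body $K$. Call a unit vector $e$ *critical* if $\nabla g(e)=g(e)e$. This means that $g(e)e$ is a boundary point of $K$ with outer normal $e$. The eigenvalues $\rho_1(e),\dots,\rho_{k-1}(e)$ of $\nabla^2g(e)$ on $e^\perp$ are the principal radii of curvature at that point.

**Assumption 5.2.**

1. The function $g$ is $C^\infty$ off the origin, and $\nabla^2g(\omega)$ is positive definite on $\omega^\perp$ for each unit vector $\omega$.
2. The origin is not on $\partial K$, and $\rho_i(e)\ne g(e)$ for all critical $e$ and all $i$.

If $K$ satisfies part 1, then almost every translate of $K$ satisfies part 2, by Sard's theorem. Define
$$s(K)=\max_{e\text{ critical},\ g(e)>0}\ \ \frac1{g(e)}\sum_{i:\ \rho_i(e)<g(e)}\rho_i(e).$$

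**Theorem 5.3.** *Let Assumption 5.2 hold.*

*(i) If $s(K)>1$, then $G$ is strictly dominated under (2).*

*(ii) If $s(K)<1$, then $G$ is admissible under (2).*

**Example 3 (continued).** Let $K$ be a ball with center $v_0\neq0$ and radius $\rho\ne|v_0|$. Then $s(K)=(k-1)\rho/(\rho+|v_0|)$. Bagging is dominated if $(k-2)\rho>|v_0|$ and admissible if $(k-2)\rho<|v_0|$.

Now let $K$ be a centered ellipsoid with semi-axes $\sigma_1>\dots>\sigma_k$. The radii at the end of axis $j$ are $\sigma_i^2/\sigma_j$ for $i\ne j$, so
$$s(K)=\max_j\ \sigma_j^{-2}\sum_{i>j}\sigma_i^2 .$$
With $\sigma_j^2=2^{-j}$, bagging is admissible in every dimension. With squared semi-axes $(100,4,3,2)$ it is dominated, because of the second axis. □

**Remark 5.4.** Here is an informal explanation of the index. Near a critical ray, gradient lines of $g$ spread in direction $i$ like $|h|^{\rho_i/g(e)}$. A risk-reducing correction can be sustained along a tube of such lines when the reciprocal of its cross-section is integrable.

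If some $\rho_i>g(e)$, almost all lines turn away from the ray. A first-order analysis would therefore look only at local maxima of $g$ on the sphere, and would misclassify the last ellipsoid. Sampling noise adds a second-order term that can confine the correction to a bounded width in the unstable directions. These directions contribute zero to the exponent, and the ray still counts. □

## 6 Conclusion

Bagged discrete forecasts are admissible in every dimension under the conditions given here, and so are plug-in binary forecasts. For probability forecasts, admissibility depends on the curvature of the bound.

Some cases remain open. For probability forecasts we have not treated $s(K)=1$, degenerate bodies, general polytopes, or nonconvex bounds. For bagged discrete forecasts we have not treated cusps or curved multinomial payoffs. The dominating rule in Theorem 5.3(i) is not fully explicit, and we make no claim about the size of its gain.

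## Appendix A: Proofs for Discrete Forecasts

Write $\langle h\rangle=(1+|h|^2)^{1/2}$. Positive constants $c$ and $C$ may change from line to line. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. We use the facts that $H_s$ is symmetric and is injective on tempered distributions.

### A.1 A Supplementary Lemma

**Lemma A.1.** *Fix $s>0$, $\epsilon_0\in(0,1]$, and an integer $n\ge1$. For $R\ge1$ put $\pi(h)=e^{-\langle h/R\rangle}$ and $\delta=R^{-1/(2n)}$. Let $|\psi|\le1$ and $u=H_s\psi$. For every $h$ and every ball $B\subset B(h,\delta)$ of radius $\epsilon_0\delta$,*
$$|H_s(\pi\psi)(h)-\pi(h)u(h)|\le C\pi(h)\Big(R^{-1/2}\delta^{-k}\int_B|u|+R^{-n}\Big),$$
*where $C$ depends only on $k,s,\epsilon_0,n$.*

*Proof.* We have $|\partial^\alpha\pi|\le C_\alpha R^{-|\alpha|}\pi$ and $\pi(h+y)\le e^{|y|}\pi(h)$. Expand $\pi$ to order $n$ at $h$. Each moment $\mathbb E[(Z^*)^\alpha\psi(h+\sqrt sZ^*)]$ is a linear combination of derivatives of $u$ at $h$ of order at most $|\alpha|$. The left-hand side is therefore at most
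$$C\pi(h)\Big(R^{-1}\max_{|\alpha|\le n}|\partial^\alpha u(h)|+R^{-n}\Big).$$
All derivatives of $u$ are bounded. On $B(h,\delta)$, therefore, $u$ differs from its Taylor polynomial of degree $2n^2$ by at most $C\delta^{2n^2}=CR^{-n}$. Rescaling and using equivalence of norms on polynomials of that degree gives
$$\delta^{|\alpha|}|\partial^\alpha u(h)|\le C\delta^{-k}\int_B|u|+CR^{-n},\qquad|\alpha|\le n.$$
Since $\delta^{-n}=R^{1/2}$, the result follows. ∎

### A.2 Main Results

**Proof of Proposition 3.2.** It suffices to find, for each $h$, a circular cone $D$ with aperture bounded below such that $|f|\ge|f(h)|$ on $h+D$.

If $f$ is piecewise linear, cover $\mathbb R^k$ by finitely many closed convex cones with interior on which $f$ is linear and has one sign. Take $D$ inside a cone that contains $h$.

If $f$ is convex and $f(h)\ge0$, a subgradient at $h$ supplies a half-space. If $f(h)<0$, subadditivity allows any fixed $D\subset\{f<0\}$. The concave case is symmetric.

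Under (3), take a narrow cone around $v$ or $-v$, according to the sign of $f(h)$. ∎

**Proof of Theorem 3.3.** Take a rule whose risk is nowhere larger than that of the forecast. Let $\psi$ be its probability of choosing $1$ minus that of the forecast. By (1), $f\,H\psi\ge0$. Let $\pi$ be as in Lemma A.1 with $n=k+2$, and note that $\pi\uparrow e^{-1}$ as $R\to\infty$.

*Part (i).* Here $f\psi\le0$, so $\psi\,H\psi\le0$ almost everywhere. Put $u=H_{1/2}\psi$ and apply the lemma with $B=B(h,\delta)$. Using $2|u(h)u(h')|\le u(h)^2+u(h')^2$ and the comparability of $\pi$ on unit balls,
$$0\ge\int\pi\psi\,H\psi=\int u\,H_{1/2}(\pi\psi)\ge(1-CR^{-1/2})\int\pi u^2-CR^{k-n}.$$
Letting $R\to\infty$ gives $u=0$, so $\psi=0$ almost everywhere.

*Part (ii).* Here $\psi\,Hf\le0$. Put $u=H\psi$ and let $B$ be the ball from Assumption 3.1. Because $fu\ge0$,
$$|f(h)|\int_B|u|\le\epsilon_0^{-1}\int_{B(h,\delta)}fu .$$
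The lemma now gives
$$-\int\pi|\psi\,Hf|=\int f\,H(\pi\psi)\ge(1-CR^{-1/2})\int\pi fu-CR^{k+1-n}.$$
Hence $\psi\,Hf=0$ almost everywhere. As $Hf$ is real analytic and not identically zero, $\psi=0$ almost everywhere. ∎

**Proof of Theorem 4.1.** Choose finitely many hyperplanes through the origin such that every $f_m$ is linear on each chamber they form. Include the kernel of every nonzero linear piece of every $f_m-f_{m'}$. Call an intersection of these hyperplanes a *flat*, counting $\mathbb R^k$ as one. For a flat $E$, write $h=h_E+h_\perp$ for the orthogonal decomposition.

*Step 1: A cutoff.* We construct a continuous, compactly supported $\chi:\mathbb R^k\to[0,1]$, equal to one near zero, such that $\chi(h)=\chi(h_E)$ within a fixed distance of each flat $E$.

Start with any bump equal to one near zero, and treat the flats in order of increasing dimension. At $E$, replace $\chi(h)$ by $\chi(h_E+\zeta(|h_\perp|/\epsilon)h_\perp)$ for a small $\epsilon$. This gives the property for $E$ and changes $\chi$ only within $2\epsilon$ of $E$. A point within $2\epsilon$ of both $E$ and an earlier flat $E'$ is within $C\epsilon$ of the earlier flat $E\cap E'$. There $\chi$ depends only on the projection onto $E\cap E'$, so it is unchanged if $\epsilon$ is small enough. Thus the property persists for $E'$.

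*Step 2: Factorization.* Put $\pi(h)=\chi(h/R)$. Fix $z$ with $|z|\le CR$ and a difference $\varphi=f_m-f_{m'}$ with $H\varphi(z)\le0$. We claim that
$$H(\pi\varphi)(z)\le Ce^{-cR^2}.\tag{A.1}$$
Let $B=B(z,\epsilon R)$ for a small fixed $\epsilon$. Its complement contributes $O(e^{-cR^2})$ to each Gaussian integral below. If $\varphi$ has no zero in $B$, then either $\pi\varphi\le0$ on $B$ or $\pi\varphi\le\varphi$ on $B$, and (A.1) follows.

Otherwise let $E$ be the intersection of the hyperplanes that meet $B$. Then $B$ lies within $C\epsilon R$ of $E$, so $\pi$ depends only on $h_E$ there. A linear piece of $\varphi$ at its zero either vanishes identically or has a kernel that meets $B$. Its gradient is therefore orthogonal to $E$. So are the jumps of $\nabla\varphi$ across the hyperplanes that meet $B$. Hence $\varphi$ depends only on $h_\perp$ in $B$. The two Gaussian components are independent, so
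$$H(\pi\varphi)(z)=H\pi(z)\,H\varphi(z)+O(e^{-cR^2}),$$
which proves (A.1).

*Step 3: Conclusion.* For $|z|>CR$ with $C$ large, $|H(\pi\varphi)(z)|\le Ce^{-c|z|^2}$. If $d^*$ is the bagged forecast and $d$ is any rule, it follows that
$$\int\pi\,[\mathcal L(d^*,\cdot)-\mathcal L(d,\cdot)]=\int\sum_{m,m'}d_m\,d^*_{m'}\,H\big(\pi(f_m-f_{m'})\big)\le o(1).$$
If $d$ is nowhere worse, the bracket is continuous and nonnegative. Since $\pi\to1$ pointwise, the bracket vanishes. ∎

## Appendix B: Proofs for Probability Forecasts

### B.1 Preliminaries

Define
$$\mathcal A\eta=g\,H\eta-H(G\eta),\qquad\mathcal T\pi=H(g\pi)-G\,H\pi .$$
Then $\mathcal T\pi(z)=\operatorname{Cov}(g(z+Z^*),\pi(z+Z^*))$ and $\int\pi\,\mathcal A\eta=\int\eta\,\mathcal T\pi$. The gain from using $G+\eta$ is
$$\mathcal L(G,\cdot)-\mathcal L(G+\eta,\cdot)=2\mathcal A\eta-H(\eta^2).\tag{B.1}$$
Since $g$ is Lipschitz, $G$ has bounded risk. If the gain is nonnegative, then $H(\eta^2)$ is bounded and the gain is continuous. Completing the square bounds its integral against a positive integrable $\pi$ by
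$$\mathcal E(\pi)=\int(\mathcal T\pi)^2/H\pi .$$
This gives Blyth's criterion: $G$ is admissible if $\mathcal E(\pi)\to0$ along a sequence with $\pi\to1$ pointwise.

**Proof of Theorem 5.1.** Let $t_1(h)\ge\dots\ge t_k(h)$ be the ordered values of $\sigma_ih_i$. Put $R_j=R^{2^{k-j}}$ and $\pi=\exp(-\sum_j|t_j|/R_j)$. The Gaussian covariance identity gives
$$\mathcal T\pi(z)=\int_0^1\mathbb E[\nabla g(z+Z^*)\cdot\nabla\pi(z+Z^*_\tau)]\,d\tau,$$
where $Z^*_\tau$ is standard normal, jointly normal with $Z^*$, with cross-covariance $\tau I_k$.

Suppose the index that ranks first at $z+Z^*$ ranks $j$th at $z+Z^*_\tau$. Then the inner product is at most $CR_j^{-1}\pi(z)e^{C|Z^*_\tau|}$ in absolute value, and $t_1(z)-t_j(z)\le C(|Z^*|+|Z^*_\tau|)$. Therefore
$$|\mathcal T\pi|\le C\pi\sum_jR_j^{-1}e^{-c(t_1-t_j)^2}.$$
Since $H\pi\ge c\pi$, integrating over $t_1\ge\dots\ge t_k$ gives
$$\mathcal E(\pi)\le C\sum_jR_j^{-2}\prod_{i\ge j}R_i=Ck/R\to0.\qquad∎$$

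### B.2 The Gradient Flow

From now on Assumption 5.2 holds. Write $r=|h|$, $\omega=h/r$, and $X=\nabla g\cdot\nabla$. Since $\nabla g$ takes values in $\partial K$, we have $c\le|\nabla g|\le C$. Along the flow $\dot h=\nabla g(h)$,
$$\dot r=g(\omega),\qquad\tfrac{d}{dt}g(h)=\tfrac{d^2}{dt^2}(r^2/2)=|\nabla g|^2.\tag{B.2}$$
In the angular time $d\tau=dt/r$, the direction $\omega$ follows the gradient flow of $g$ on the sphere, and $d\log r/d\tau=g(\omega)$. The rest points are the critical directions, with eigenvalues $\rho_i(e)-g(e)\ne0$. They are finite in number, and none has $g(e)=0$.

**Local coordinates.** Near a critical $e$, the stable manifold theorem supplies smooth functions $x\in\mathbb R^{k_u}$ and $y\in\mathbb R^{k_s}$, homogeneous of degree one, with the following properties. The sets $\{x=0\}$ and $\{y=0\}$ are the cones over the local stable and unstable manifolds. To first order at $e$, $x$ and $y$ are orthonormal eigencoordinates for the radii above and below $g(e)$, respectively. Invariance of the two cones gives
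$$rXx=A(\omega)x,\qquad rXy=B(\omega)y,\tag{B.3}$$
with smooth matrices $A$ and $B$. At $e$ these are diagonal, with the corresponding radii as entries. In particular, $s(K)$ is the largest value of $\operatorname{tr}B(e)/g(e)$ over critical $e$ with $g(e)>0$.

**A Lyapunov function.** If $e$ is critical and $g(e)<0$, then $g(e)e$ is the point of $K$ nearest the origin. There is exactly one such direction $e_0$ if $0\notin K$, and none otherwise. At $e_0$ we have $k_s=0$, and we take $x$ to be the orthogonal projection onto $e_0^\perp$.

Let $V(h)$ be the distance to the ray $\mathbb R_+e_0$ if $0\notin K$, and let $V=r$ otherwise. Then
$$cV/r\le XV\le CV/r\quad\text{wherever }V>0.\tag{B.4}$$
If $0\in K$, this follows from (B.2). If $0\notin K$ and $h\cdot e_0>0$, then
$$V\,XV=x\cdot(\nabla g(h)-\nabla g(h-x)),$$
which is positive and is of exact order $|x|^2/r$ near $e_0$. If $h\cdot e_0\le0$, then $V\,XV=g(h)>g(e_0)\,e_0\cdot h\ge0$. Compactness of the sphere gives (B.4).

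### B.3 Proof of Theorem 5.3(i)

The first lemma shows that only the flat prior yields $G$. The second uses this to reduce domination to an inequality at infinity.

**Lemma B.1.** *Let $\pi$ be a signed measure with $\int\langle h\rangle^{-N}d|\pi|<\infty$ for some $N$. If $\mathcal T\pi=0$, then $\pi$ is a multiple of Lebesgue measure.*

*Proof.* The functions $G$, $m=H\pi$, and $H(g\pi)=Gm$ extend to entire functions on $\mathbb C^k$. The last two are bounded by $C\langle z\rangle^{N+1}e^{|\operatorname{Im}z|^2/2}$.

Off the origin, the Fourier transform $\hat g$ is smooth and homogeneous of degree $-k-1$. It is nonzero on an open set of directions, since $g$ is not a polynomial. For $\omega$ in this set and real $t$ with $|t|$ large,
$$|G(it\omega)|=c\,e^{t^2/2}|H\hat g(-t\omega)|\ge c\,e^{t^2/2}|t|^{-k-1}.$$
Thus the entire function $\varphi(t)=m(t\omega)$ satisfies $|\varphi(t)|\le C\langle t\rangle^{N'}$ on the imaginary axis, for some integer $N'$. It also satisfies $|\varphi(t)|\le C\langle t\rangle^{N'}e^{(\operatorname{Im}t)^2/2}$ everywhere.

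Consider $\varphi(t)e^{i\epsilon t^2}(t+i)^{-N'}$ on the sector between the ray $\arg t=\arctan(4\epsilon)$ and the positive imaginary axis. It is bounded on both edges, uniformly in $\epsilon>0$. It has order at most two, and the sector is narrower than a right angle. By Phragmén–Lindelöf the same bound holds inside. Letting $\epsilon\downarrow0$ and treating the other quadrants in the same way, we find that $\varphi$ is a polynomial of degree at most $N'$. This holds for an open set of $\omega$, so $m$ is a polynomial and $\pi$ has a polynomial density.

Since $z_jH\psi=H((h_j-\partial_j)\psi)$, the equation $H(g\pi)=m\,Hg$ becomes $g\pi=m(h-\partial)g$. Suppose $m$ has degree $n\ge1$ and leading form $m_n$. Comparing the components homogeneous of degree $1-n$ gives $m_n(\partial)g=0$. Then $m_n\hat g=0$, a contradiction. So $m$ is constant. ∎

Define
$$\mathcal Mw=Xw+w\,\Delta g+\tfrac12\operatorname{tr}(\nabla^2g\,\nabla^2w).$$

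**Lemma B.2.** *Suppose a smooth function $w$ and a positive weight $\mu$ satisfy:*

*(a) $\mu\le C/\langle h\rangle$, $\ \mu(h+v)\le C\langle v\rangle^C\mu(h)$, and $\int\mu/\langle h\rangle=\infty$;*

*(b) $|\partial^\alpha w|\le C\mu$ for $|\alpha|\le3$;*

*(c) $|\nabla Xw|\le C\mu/r$ and $\mathcal Mw\ge c\mu/r$ for large $r$.*

*Then $G$ is strictly dominated.*

*Proof.* For $r\ge1$ and all $v$,
$$G(h+v)-g(h)=\nabla g(h)\cdot v+\tfrac12v'\nabla^2g(h)v+\tfrac12\Delta g(h)+O(r^{-2}\langle v\rangle^3).$$
This is Taylor's theorem when $|v|\le r/2$, and follows from the Lipschitz property otherwise. If $|\eta|\le C\mu$, Gaussian integration by parts then gives
$$\mathcal A\eta=-\mathcal MH\eta+O(\mu/r^2).\tag{B.5}$$

By (a)–(c), for large $r$,
$$\big|\mathcal M[w(\cdot-v)](h)-\mathcal Mw(h)\big|\le C|v|\langle v\rangle^C\mu(h)/r .$$
For $|v|>r/2$ this follows from (a) and (b) alone. For $|v|\le r/2$, write the first-order term as $(Xw)(h-v)+(\nabla g(h)-\nabla g(h-v))\cdot\nabla w(h-v)$ and use the mean value theorem.

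Take a real Schwartz function $\gamma$ with integral one and compactly supported Fourier transform. Rescale it to make $\int|\gamma(v)||v|\langle v\rangle^Cdv$ small. Then $\mathcal M(\gamma*w)\ge c\mu/r$ for large $r$. We can write $\gamma=H\tilde\gamma$ with $\tilde\gamma$ Schwartz. Put $\eta=-\tilde\gamma*w$ and $\nu=\mu/\langle h\rangle$. Then $|\eta|\le C\mu$, and (B.5) gives $\mathcal A\eta\ge c\nu$ outside a ball.

It remains to repair this inequality inside the ball. Choose a continuous, compactly supported $\varphi_1\ge0$ with $\mathcal A\eta+\varphi_1\ge c\nu$ everywhere. Since $\int\nu=\infty$, there is a continuous, compactly supported $\varphi_2$ with
$$0\le\varphi_2\le(\mathcal A\eta+\varphi_1)/2,\qquad\int\varphi_2=\int\varphi_1 .$$

By (a), $\nu\ge c\langle h\rangle^{-N}$ for some $N>k$. Consider the Banach space of continuous $\varphi$ with $\langle h\rangle^N\varphi\to0$ at infinity, under the weighted supremum norm. It contains $\mathcal A\xi$ for every $\xi\in C_c^\infty$. By the Riesz representation theorem and Lemma B.1, any continuous functional annihilating all such $\mathcal A\xi$ is a multiple of the Lebesgue integral. By Hahn–Banach, $\varphi_1-\varphi_2$ lies in their closure. Hence some $\xi\in C_c^\infty$ satisfies $\mathcal A(\eta+\xi)\ge c\nu$ everywhere.

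Finally, $H((\eta+\xi)^2)\le C\mu^2\le C\nu$. By (B.1), $G+t(\eta+\xi)$ has smaller risk at every $h$ when $t>0$ is small. ∎

We now construct $w$ and $\mu$ for large $r$. They may be extended in any smooth way, with $\mu>0$, to the remaining ball.

*Step 1: A solution near a critical ray.* Let $e$ be critical with $\operatorname{tr}B(e)>g(e)$. This covers a direction attaining $s(K)>1$, and it also covers $e_0$.

In the first case, choose $b\in(0,1)$ such that $b\,g(e)$ exceeds every entry of $B(e)$, fix $n'>0$, and put $a=r^{-1}\langle y/r^b\rangle^{-n'}$. By (B.3),
$$\lambda:=rX\log a+\operatorname{tr}B(e)=\operatorname{tr}B(e)-g(\omega)+n'\,\frac{y'(b\,g(\omega)I-B(\omega))y}{r^{2b}+|y|^2}.$$
At $e_0$, put $a=1/r$, so that $\lambda=-g(\omega)$. In both cases $\lambda$ stays in a compact interval $\Lambda\subset(0,\infty)$ on a small cone around $e$.

Define
$$\mathcal J\psi=\sum_{i\le k_u}A_{ii}(e)\big[\partial_i(x_i\psi)+\tfrac12\partial_i^2\psi\big],\qquad\psi(x)=e^{-|x|^2}-\epsilon\langle x\rangle^{-n}.$$
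We have $\mathcal Je^{-|x|^2}=0$. For every large $n$, we also have $-(\lambda+\mathcal J)\langle x\rangle^{-n}\ge\langle x\rangle^{-n}$ outside a compact set, uniformly over $\Lambda$. On that compact set $\lambda e^{-|x|^2}$ is bounded below. So, for small $\epsilon$,
$$(\lambda+\mathcal J)\psi\ge\epsilon\langle x\rangle^{-n}\quad\text{for all }x\text{ and all }\lambda\in\Lambda.$$

Now use (B.3), the identity $\Delta g(e)=\operatorname{tr}A(e)+\operatorname{tr}B(e)$, and the bounds $\nabla^2x=O(1/r)$ and $\partial^\alpha a=o(a)$ for $\alpha\ne0$. They give
$$r\mathcal M(a\psi)=a\big[(\lambda+\mathcal J)\psi+o(1)\langle x\rangle^{-n}\big],$$
where $o(1)$ tends to zero uniformly as $\omega\to e$ and $r\to\infty$. On a small enough cone, and for large $r$,
$$r\mathcal M(a\psi)\ge c\,a\langle x\rangle^{-n}.\tag{B.6}$$
The upper bounds in (b) and (c) hold there for $a\psi$ with weight $a\langle x\rangle^{-n}$. For (c), differentiate
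$$X(a\psi)=r^{-1}a\,[(rX\log a)\psi+(Ax)\cdot\nabla\psi].$$

*Step 2: A global background.* Approximate $V$ in $C^1$ on the sphere, leaving it unchanged near $e_0$. This gives a homogeneous $\tilde V\asymp V$ that is smooth where it is positive and still satisfies (B.4). Put
$$w_0=r^{-1}\big(e^{-\tilde V^2}-\epsilon\langle\tilde V\rangle^{-n}\big),\qquad\mu_0=r^{-1}\langle\tilde V\rangle^{-n}.$$
Outside any fixed cone around $e_0$, or in all directions if $0\in K$, (B.4) gives
$$r\mathcal Mw_0\ge\epsilon\,(cn-C-o(1))\,\mu_0\quad\text{as }r\to\infty .$$
Here $c$ and $C$ depend on neither $n$ nor the cone. Near $e_0$, Step 1 applies. For large $n$ and small $\epsilon$, the pair $(w_0,\mu_0)$ thus satisfies every condition of Lemma B.2 except divergence of the integral.

*Step 3: Gluing.* Let $e$ attain $s(K)$. Apply Step 1 there with new exponents $n'$ and $n$, so large that
$$\mu_1:=a\langle x\rangle^{-n}=o(\mu_0/r)$$
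whenever $\omega$ stays away from $e$. This is possible because $b<1$ and $\mu_0\ge cr^{-C}$.

Let $\chi(\omega)$ be a smooth cutoff equal to one near $e$ and supported in the cone where (B.6) holds. Set $w=w_0+\chi a\psi$ and $\mu=\mu_0+\chi\mu_1$. Where $\chi\ne1$, the added term and its derivatives are $o(\mu_0/r)$. Hence (b) and (c) hold. The translation bound in (a) holds because $\tilde V$, $x$, and $y/r^b$ are Lipschitz for $r\ge1$.

Finally, $bk_s>s(K)>1$. Integrating over $|x|\le1$ and $|y|\le r^b$ gives
$$\int\mu/\langle h\rangle\ge c\int^\infty r^{bk_s-2}\,dr=\infty .$$
Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 5.3(ii)

We construct priors for Blyth's criterion. Step 2 builds a density that is nearly constant along gradient lines. Step 3 corrects it for the higher-order terms of $\mathcal T$.

Let $L\to\infty$ and $\ell=\log L$. Write $\varphi\prec\mu$ if
$$|\partial^\alpha\varphi|\le C_\alpha\ell^{C_\alpha}L^{-|\alpha|}\mu\quad\text{for every }\alpha,$$
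with constants independent of $L$.

*Step 1: Transport.* Let $\mathcal N=\{V\le L\}$, and let $\Psi_t$ be the backward flow $\dot h=-\nabla g(h)$. By (B.4), a backward orbit cannot leave $\mathcal N$. For smooth $\varphi$ vanishing on $\mathcal N$, define
$$\mathcal I\varphi(h)=\int\varphi(\Psi_th)\,dt,$$
where the integral runs from zero until entry into $\mathcal N$. For each $\varphi$ used below, $g$ is bounded on the support, so by (B.2) only a locally bounded range of $t$ contributes. Then $\mathcal I\varphi$ is smooth, vanishes on $\mathcal N$, and satisfies $X\mathcal I\varphi=\varphi$.

On an orbit segment outside $\mathcal N$, (B.2) gives $r^2\ge L^2+c(t-t_0)^2$, where $t_0$ minimizes $r$ on the segment. Consequently
$$\int r^{-j}dt\le CL^{1-j}\ \ (j\ge2),\qquad\int_{r\le R}r^{-1}dt\le C\log R,\qquad\int_{r\le R}dt\le CR .\tag{B.7}$$

Convexity makes $\Psi_t$ nonexpansive. For $|\alpha|\ge2$, the derivative $\partial^\alpha\Psi_t$ starts at zero and solves a linear equation with nonexpansive homogeneous part. Its forcing terms have the form $\nabla^{j+1}g[\partial^{\alpha_1}\Psi_t,\dots,\partial^{\alpha_j}\Psi_t]$ with $j\ge2$. Since $|\nabla^{j+1}g|\le Cr^{-j}$, induction and (B.7) give $|\partial^\alpha\Psi_t|\le C_\alpha L^{1-|\alpha|}$ until entry into $\mathcal N$. By the chain rule,
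$$\varphi\prec\mu\quad\Longrightarrow\quad\mathcal I\varphi\prec\sup_h\int\mu(\Psi_th)\,dt.\tag{B.8}$$

*Step 2: A first-order prior.* Put $R_0=L^k$. We construct a radius $\bar R\le L^C$ and a smooth function $S\ge0$ such that
$$\nabla S\prec1/L,\qquad S=0\text{ on }\mathcal N\cap\{g\ge-R_0\},\qquad\int e^{-S}\le C\bar R^k,\tag{B.9}$$
and
$$\int e^{-S}\Big[(XS)^2+R_0^{-2}\,\mathbb I[g\le-R_0/2]+\mathbb I[r\ge\bar R]\Big]\to0.\tag{B.10}$$

*(a) Definition of $S$.* Let $g_1<\dots<g_J$ be the positive critical values of $g$ on the sphere, and put $g_0=0$. Fix $s'\in(s(K),1)$. Around each critical $e$ with $g(e)>0$, choose small caps $U'_e\Subset U_e\Subset U''_e\Subset\{g>0\}$, with the $U_e''$ disjoint. Choose the caps, and a small $\delta<\min_j(g_j-g_{j-1})$, so that:

1. An angular orbit that visits $U'_e$ has $g(\omega)\ge g(e)+\delta$ by the time it leaves $U_e$.
2. Over $U''_e$, the ratio $|x|/r$ grows along orbits at least as fast as $r^c$.
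3. Over $U_e''$, the flow within $W_e=\{x=0\}$ expands $(k_s+1)$-dimensional volume at most as fast as $r^{s'}$.

For property 1, crossing the outer half of $U_e$ raises $g(\omega)$ by a fixed amount. Take $2\delta$ below that amount and then shrink $U'_e$. Property 2 follows from (B.3). Property 3 holds because $\dot r=g(e)+o(1)$ as the cap shrinks, while the divergence of $\nabla g$ within $W_e$ is $(\operatorname{tr}B(e)+o(1))/r$.

For large constants $C_0$ and $q$, put
$$\bar R_0=C_0R_0,\qquad R_j=\bar R_{j-1}^{\,q},\qquad\bar R_j=R_j^{\,q},\qquad\bar R=\bar R_J .$$
Let $\beta\ge0$ be a smooth bump equal to one on $[3,4]$ and supported in $[2,5]$. Let $\chi_e\ge0$ be smooth, equal to one on $U_e$, and supported in $U''_e$. With $g(e)=g_j$, define
$$\kappa_0=C_1\ell^2R_0^{-1}\,\beta(-g/R_0)\,\zeta(V/L),$$
$$\kappa_e=C_1\ell^2R_j^{-1}\,\beta(r/R_j)\,\chi_e(\omega)\,\big(1-\zeta(|x|/L)\big),$$
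and $\kappa=\kappa_0+\sum_e\kappa_e$. Take $C_1\ge1+\sup|\nabla g|^2$. Then an orbit accumulates $\int\kappa\,dt\ge\ell^2$ if the argument of $\beta$ crosses $[3,4]$ while the other cutoffs equal one.

With $\Theta(t)=t\zeta(t)$, set
$$S=\mathcal I\kappa+\ell^2\,\Theta(-g/R_0)+\Theta(r/\bar R).$$
By (B.2), (B.7), and (B.8), $\mathcal I\kappa\prec1$, and (B.9) follows.

Call $h$ *alive* if $\mathcal I\kappa(h)<\ell^2$ and $g(h)>-2R_0$. At all other points $S\ge\ell^2+\Theta(r/\bar R)$. Those points contribute at most $Ce^{-\ell^2}\bar R^k\to0$ to (B.10), so it remains to consider alive points.

*(b) The region $g<0$.* The backward orbit of an alive point meets the set $\{V\le2L,\ g\ge-4R_0\}$. Otherwise it would accumulate $\ell^2$ from $\kappa_0$. This set lies in $B(0,CR_0)$.

Suppose also that $g(h)\le-R_0/2$. The segment from that set to $h$ lasts at most $CR_0$ and has $r\ge cR_0$. So $V(h)\le CL$ by (B.4). Such points have volume at most $CL^{k-1}R_0$, and $|XS|\le C\ell^2/R_0$ on them. Their contribution to (B.10) is at most $C\ell^4L^{k-1}/R_0\to0$.

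*(c) No alive point has $r\ge\bar R$.* We show by induction on $j$ that
$$h\text{ alive and }r\ge\bar R_j\quad\Longrightarrow\quad g(\omega)\ge g_j+\delta.\tag{B.11}$$
An orbit starting in $B(0,CR_0)$ has $g(h)\ge cr-CR_0$, by (B.2). Together with (b), this proves the case $j=0$ when $\delta$ is small and $C_0$ is large.

Assume (B.11) for $j-1$. Let $h$ be alive with $r\ge R_j$ and $g(\omega)<g_j+\delta$. From radius $\bar R_{j-1}$ up to $h$, its orbit is alive and has $g(\omega)\in[g_{j-1}+\delta,\,g_j+\delta]$. Outside the caps $U'_e$, the spherical gradient is bounded below on this range. The orbit therefore enters some $U'_e$ with $g(e)=g_j$ within bounded angular time. By property 1,
$$\text{the orbit stays over }U_e\text{ from radius }C\bar R_{j-1}\text{ until it reaches }h.\tag{B.12}$$

If $r\ge R_j^q$, property 2 now forces $|x|\le CR_j^{1-c(q-1)}\le L$ on the part of the orbit with radius in $[3R_j,4R_j]$. The orbit then accumulates $\ell^2$ from $\kappa_e$, a contradiction. This proves (B.11). Since $g_J$ is the maximum of $g$ on the sphere, no alive point has $r\ge\bar R$.

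*(d) The cost of $\kappa_e$.* At the alive points not covered by (b), $XS=\sum_e\kappa_e$. Let $h$ be alive and in the support of $\kappa_e$. Let $h'\in W_e$ have the same coordinates $(r,y)$. Then $|h-h'|\le CL$ and $g(h'/|h'|)\le g_j$, so $g(\omega)<g_j+\delta$ and (B.12) applies to $h$.

By nonexpansiveness, the backward orbit of $h'$ stays within $CL$ of that of $h$. It therefore stays over $U''_e$, and in $W_e$, down to radius $2C\bar R_{j-1}$. Thus $h'$ is reached in time at most $CR_j$ from a cross-section of $W_e$ of volume at most $C\bar R_{j-1}^k$. By property 3, the set of such $h'$ has volume at most $C\bar R_{j-1}^kR_j^{1+s'}$ in $W_e$. Since $|x(h)|\le2L$,
$$\int_{\text{alive}}\kappa_e^2\le C\ell^4L^k\,\bar R_{j-1}^k\,R_j^{s'-1}\to0,$$
provided $q(1-s')>2k$. This proves (B.10).

*Step 3: Higher-order corrections.* Fix an integer $n\ge2$ with $L^{-2n}\bar R^k\to0$, and define
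$$\mathcal Q=(\nabla G-\nabla g)\cdot\nabla+\sum_{2\le|\alpha|\le n}\frac{\partial^\alpha G}{\alpha!}\,\partial^\alpha .$$
On $r\ge L$ its coefficients are $\prec1/r$, and it has no term of order zero. Choose a cutoff $0\le\vartheta\le1$ with $\vartheta\prec1$. Let it equal one on $\{g\ge-R_0/2,\ r\le\bar R\}$ and vanish where $g\le-R_0$ or $r\ge2\bar R$. Define
$$a_0=1,\qquad a_{j+1}=-\mathcal I\big(\vartheta\,e^S\mathcal Q(e^{-S}a_j)\big),\qquad m=e^{-S}\sum_{j=0}^na_j .$$
By (B.9), each integrand vanishes on $\mathcal N$. If $a_j\prec L^{-j}$, the next integrand is $\prec L^{-j-1}r^{-1}\,\mathbb I[r\le2\bar R]$. Then (B.7) and (B.8) give $a_{j+1}\prec L^{-j-1}$. The sum telescopes:
$$(X+\mathcal Q)m=-m\,XS+(1-\vartheta)\mathcal Qm+\vartheta\,\mathcal Q(e^{-S}a_n).\tag{B.13}$$

Finally, put
$$\pi=\sum_{j=0}^n\frac{(-\Delta/2)^j\,m}{j!}.$$
Since $m\prec e^{-S}$, we have $\pi\prec e^{-S}$ and $\pi=(1+o(1))e^{-S}$ uniformly. So $\pi$ is positive and integrable, and it equals one on $B(0,L)$. Taylor expansion of the heat semigroup gives $H\pi-m\prec L^{-2n-2}e^{-S}$.

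The Hermite expansion of a covariance gives
$$\mathcal T\pi=\sum_{\alpha\ne0}\frac{\partial^\alpha G\;\partial^\alpha H\pi}{\alpha!}.$$
The variance of $g(z+Z^*)$ is bounded. By Cauchy–Schwarz and Parseval, the terms with $|\alpha|>n$ therefore sum in absolute value to at most
$$C\sum_{|\alpha|=n+1}\big[H((\partial^\alpha\pi)^2)\big]^{1/2}=O(L^{-n}e^{-S}).$$
Hence $\mathcal T\pi=(X+\mathcal Q)m+O(L^{-n}e^{-S})$.

We have $H\pi\ge ce^{-S}$. We also have $|\mathcal Qm|\le Ce^{-S}/r$ where $\vartheta\ne1$, and $r\ge cR_0$ where $g\le-R_0/2$. By (B.13) and (B.9), $\mathcal E(\pi)$ is at most a constant times the integral in (B.10), plus $CL^{-2n}\bar R^k$. Both terms tend to zero, and Blyth's criterion shows that $G$ is admissible. ∎
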